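# A Limit on Product-Bound Fuzzy $H_\infty$ Filter Design for Time-Delay Systems with a Common Sensor and Full-Range Membership Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much a fuzzy $H_\infty$ filter with mismatched premises can gain over a linear filter when it is certified through global bounds on the products of plant and filter memberships. The T-S time-delay plant is assumed to have a rule-independent measurement equation and memberships that range over the whole simplex. It is shown that, whatever the number of rules and the membership functions of the filter, a constant blend of its rules attains the same attenuation level on the plant contracted by the factor $11/27$ about any prescribed operating point. This constant is independent of all dimensions, and it is best possible when uncertain plants are admitted. For two plant rules the best constant is $1/2$, even without uncertainty. With matched memberships and at least four rules, the product bounds gain nothing over a linear filter. Three closed-form examples illustrate the results.

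## 1. Introduction

Takagi–Sugeno (T-S) models reduce the $H_\infty$ filtering of nonlinear time-delay systems to linear matrix inequalities (LMIs). Lin et al. (2008) gave a delay-dependent design, which Zhang et al. (2009) and Huang et al. (2011) relaxed. In these works the filter shares the membership functions of the plant. Ma et al. (2022) removed that requirement by imperfect premise matching (Lam and Narimani, 2009), so that the filter memberships $n_j$ and their number can be chosen freely. To connect them with the plant memberships $\phi_i$, they attached slack matrices to upper and lower bounds on the products $\phi_in_j$.

Bounds on membership products go back to Sala and Ariño (2007), who used them in the matched case. Finer information can be introduced through staircase memberships (Lam and Narimani, 2010) or subdivision of the simplex (Kruszewski et al., 2009). The closest work in spirit is Yang et al. (2019), which compares membership-dependent conditions through the regions of membership space that they certify. We use the same geometric viewpoint.

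These works treat the memberships as given. Under mismatched premises, however, the designer may shape the $n_j$ to suit the LMIs and may add any number of rules. One might therefore hope to design the conservatism of the product bounds away. To our knowledge, whether this is possible has not been asked.

We show that it is not possible when the sensor is common to all rules and the plant memberships fill the simplex. The comparison is with a one-rule filter, which measures no premise variable, on a plant whose polytope of local models has been contracted. For each choice of memberships, a linear program gives a contraction factor at which a one-rule filter is guaranteed to do as well as the certified fuzzy filter. This factor is exact over uncertain plants, and its infimum over all memberships and all numbers of rules is $11/27$.

Section 2 states the problem and a lemma on slack matrices. Section 3 proves the main results, Section 4 gives examples, and Section 5 concludes.

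## 2. Preliminaries

Let $\Delta_p$ be the probability simplex in $\mathbb R^p$, let $\delta_i$ be the $i$th unit vector, and write $x_+=\max(x,0)$. Consider a T-S model with $p\ge2$ rules.

**Plant Rule $i$.** IF $\psi(t)$ is $\mathcal M^i$, THEN
$$
\begin{aligned}
\dot x(t)&=A_ix(t)+A_{\tau i}x(t-\tau(t))+B_iw(t),\\
y(t)&=C_ix(t)+C_{\tau i}x(t-\tau(t))+D_iw(t),\\
z(t)&=E_ix(t)+E_{\tau i}x(t-\tau(t)),
\end{aligned}\tag{1}
$$
where $0\le\tau(t)\le h$, $h>0$ and $\dot\tau(t)\le\rho$. Write $P_i$ for the tuple of matrices in (1). The blended plant is $P(\phi)=\sum_i\phi_iP_i$, with $\phi(t)\in\Delta_p$.

The plant has a *common sensor* if $C_i,C_{\tau i},D_i$ do not depend on $i$.

An *uncertain plant* is a finite family of models (1), called scenarios, which one filter must serve. Every LMI is then imposed in each scenario, with the same filter and Lyapunov matrices. Slack matrices, and a common sensor, may depend on the scenario. A *nominal* plant has one scenario.

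**Filter Rule $j$.** IF $g(t)$ is $\mathcal N^j$, THEN
$$
\dot x_f=A_{fj}x_f+B_{fj}y,\qquad z_f=C_{fj}x_f,\qquad j=1,\dots,c.\tag{2}
$$
Write $F_j=(A_{fj},B_{fj},C_{fj})$ and $F(n)=\sum_jn_jF_j$, with $n(t)\in\Delta_c$.

A *membership design* consists of the set of pairs $(\phi,n)$ that can occur, together with bounds valid on that set:
$$
0\le\underline d_{ij}\le\phi_in_j\le\bar d_{ij}.
$$
The vector $n$ need not be a function of $\phi$. The design is *full* if every $\phi\in\Delta_p$ occurs, in which case all $\underline d_{ij}=0$. Put
$$
\mathcal D=\Big\{d\in\mathbb R^{p\times c}:\ \underline d_{ij}\le d_{ij}\le\bar d_{ij},\ \sum_{i,j}d_{ij}=1\Big\}.
$$

With $\zeta=[x^T\ x_f^T]^T$ and $\zeta_\tau=\zeta(t-\tau(t))$, the error system of a pair $(P,F)$ is $\dot\zeta=f$, $e=z-z_f$, where
$$
f=\begin{bmatrix}A&0\\B_fC&A_f\end{bmatrix}\zeta+\begin{bmatrix}A_\tau&0\\B_fC_\tau&0\end{bmatrix}\zeta_\tau+\begin{bmatrix}B\\B_fD\end{bmatrix}w,\qquad
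e=[E\ \ -C_f]\zeta+[E_\tau\ \ 0]\zeta_\tau .
$$
A filter *attains* $\gamma$ if this system is asymptotically stable and $\|e\|_2\le\gamma\|w\|_2$ from zero initial data, for all admissible delays, membership signals and scenarios.

Given $M>0$, $N\ge0$ and $O>0$, let $\Omega(P,F)$ be the symmetric matrix of the following form in $(\zeta,\zeta_\tau,w,u,v)$:
$$
\begin{aligned}
&2\zeta^TMf+\zeta^TN\zeta-(1-\rho)\zeta_\tau^TN\zeta_\tau-h^{-1}(\zeta-\zeta_\tau)^TO(\zeta-\zeta_\tau)\\
&\qquad-\gamma^2|w|^2+2\sqrt h\,u^TOf-u^TOu+2v^Te-|v|^2 .
\end{aligned}\tag{3}
$$
If $\Omega(P(\phi),F(n))$ is uniformly negative definite on the occurring pairs, then the filter attains $\gamma$. This is the standard consequence of Jensen's inequality for the functional
$$
\zeta^TM\zeta+\int_{t-\tau(t)}^t\zeta^TN\zeta\,ds+\int_{-h}^0\!\int_{t+r}^t\dot\zeta^TO\dot\zeta\,ds\,dr;
$$
see Fridman (2014).

Set $\Omega_{ij}=\Omega(P_i,F_j)$. The matrix $\Omega$ is affine in each argument, and plant and filter matrices multiply each other only through the sensor. For a common sensor, therefore,
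$$
\sum_{i,j}d_{ij}\Omega_{ij}=\Omega(P(\phi),F(m))\tag{4}
$$
whenever $d\in\mathcal D$ has row sums $\phi$ and column sums $m$.

The *product-bound test* at level $\gamma$ asks for a filter, matrices $M,N,O$ and slack matrices $R_{ij},Q_{ij}\ge0$ such that
$$
\Omega_{ij}-R_{ij}+Q_{ij}+\sum_{r,s}\big(\bar d_{rs}R_{rs}-\underline d_{rs}Q_{rs}\big)<0\quad\text{for all }i,j.\tag{5}
$$

For $a\in\Delta_p$ and $\theta\in[0,1]$, the *$(a,\theta)$-contraction* of the plant is the T-S model with rules
$$
P\big((1-\theta)a+\theta\delta_i\big),\qquad i=1,\dots,p.
$$
It keeps the fraction $\theta$ of every deviation from the operating point $P(a)$.

**Scheduling gain issue.** Find the largest $\theta$ such that feasibility of (5) at level $\gamma$ guarantees, for every $a$, a linear time-invariant (LTI) filter attaining $\gamma$ on the $(a,\theta)$-contraction.

**Lemma 1.** (i) If (5) holds, then $\sum d_{ij}\Omega_{ij}<0$ for all $d\in\mathcal D$.

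(ii) Let the design be full, and let scalars $\sigma_{ij}$ satisfy $\sum d_{ij}\sigma_{ij}\le0$ on $\mathcal D$. Then there are $r_{ij}\ge0$ with $\sigma_{ij}-r_{ij}+\sum_{k,l}\bar d_{kl}r_{kl}\le0$ for all $i,j$.

*Proof.* (i) Multiplying (5) by $d_{ij}$ and summing gives
$$
\sum d_{ij}\Omega_{ij}+\sum(\bar d_{ij}-d_{ij})R_{ij}+\sum(d_{ij}-\underline d_{ij})Q_{ij}<0.
$$
The last two sums are positive semidefinite.

(ii) Linear programming duality gives $\lambda\in\mathbb R$ and $r_{ij}\ge0$ with $\sigma_{ij}\le\lambda+r_{ij}$ and $\lambda+\sum\bar d_{kl}r_{kl}\le0$. ∎

**Remark 1.** Inequality (5) is the one derived in the proof of Theorem 2 of Ma et al. (2022), with the sign conditions that the proof needs. Their matrices $\tilde\Omega_{ij}$ differ from (3) and contain rule-dependent weights $\tilde N_i,\tilde O_i$. We use (3) because their derivation replaces past values of these weights by present ones, and their final LMI omits the factor $1-\rho$. The passage below from (5) to a one-rule LMI uses only (4), so it applies equally to $\tilde\Omega_{ij}$, with $\tilde N_i,\tilde O_i$ counted as part of $P_i$.

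## 3. Main Results

For a full design, define
$$
\kappa_k=\max\Big\{\min_{i\ne k}\sum_j\min(m_j,\bar d_{ij}):\ m\in\Delta_c,\ m_j\le\bar d_{kj}\text{ for all }j\Big\},\qquad\kappa=\min_k\kappa_k.\tag{6}
$$
Each $\kappa_k$ is the value of a linear program. It is feasible because $\phi=\delta_k$ occurs, which gives $\sum_j\bar d_{kj}\ge1$.

Let $\mathcal S$ be the polytope of pairs (row sums, column sums) of matrices in $\mathcal D$. We first relate $\kappa$ to $\mathcal S$.

**Lemma 2.** For a full design and $\theta\in[0,1]$, consider the condition
$$
\big((1-\theta)a+\theta\delta_i,\ m\big)\in\mathcal S\quad\text{for all }i.\tag{7}
$$
If $\theta\le\kappa$, then for every $a\in\Delta_p$ some $m\in\Delta_c$ satisfies (7). Conversely, if some $m\in\mathbb R^c$ satisfies (7) with $a=\delta_k$, then $\theta\le\kappa_k$.

*Proof.* Let $\theta\le\kappa$, and let $m^k$ attain $\kappa_k$. For $i\ne k$, choose $m'$ with
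$$
0\le m'_j\le\min(m^k_j,\bar d_{ij}),\qquad\sum_jm'_j=\theta.
$$
The matrix with row $i$ equal to $m'$, row $k$ equal to $m^k-m'$ and all other rows zero belongs to $\mathcal D$. For $i=k$, take the matrix whose only nonzero row is row $k$, equal to $m^k$. This proves (7) for $(a,m)=(\delta_k,m^k)$. For general $a$, take $m=\sum_ka_km^k$ and use the convexity of $\mathcal S$.

Conversely, let (7) hold with $a=\delta_k$. The case $i=k$ gives $m\in\Delta_c$ and $m_j\le\bar d_{kj}$. For $i\ne k$, row $i$ of the corresponding matrix has sum $\theta$ and entries at most $\min(m_j,\bar d_{ij})$. Hence $\theta\le\kappa_k$. ∎

The next lemma is the central estimate. Its proof tests the bounds at a random membership vector with geometrically decreasing weights.

**Lemma 3.** Every full design has $\kappa\ge11/27$. If $p=2$, then $\kappa\ge1/2$.

*Proof.* It suffices to treat $\kappa_1$.

*Step 1: duality.* The objective in (6) is nondecreasing in $m$, and $\sum_j\bar d_{1j}\ge1$. So the constraint $\sum_jm_j=1$ may be relaxed to $\sum_jm_j\le1$. By linear programming duality, there are a probability vector $\omega$ on $\{2,\dots,p\}$ and a number $\lambda\ge0$ such that
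$$
\kappa_1=\lambda+\sum_j\ \max_{0\le m_j\le\bar d_{1j}}\Big(\sum_i\omega_i\min(m_j,\bar d_{ij})-\lambda m_j\Big).
$$
Define
$$
\alpha_j(y)=\sum_{i\ge2:\ \bar d_{ij}>y}\omega_i,\qquad G_j(x)=\int_0^x(\alpha_j(y)-\lambda)_+\,dy.
$$
The function $\alpha_j$ is nonincreasing, so $G_j$ is concave. Since $\sum_i\omega_i\min(x,\bar d_{ij})=\int_0^x\alpha_j(y)\,dy$, we obtain
$$
\kappa_1=\lambda+\sum_jG_j(\bar d_{1j}).\tag{8}
$$
We show that the right side of (8) is at least $11/27$ for every $\omega$ and every $\lambda\in(0,1)$. The case $\lambda=0$ then follows by continuity, and the case $\lambda\ge1$ is immediate.

*Step 2: a random membership vector.* Put $s=\sqrt\lambda$ and
$$
\beta_0=\frac{1-s}{2},\qquad\beta_r=\frac{1-s^2}{2}\,s^{r-1}\quad(r\ge1).
$$
These numbers sum to one. Let $I_1,I_2,\dots$ be independent with law $\omega$, and set
$$
\phi=\beta_0\delta_1+\sum_{r\ge1}\beta_r\delta_{I_r}\in\Delta_p .
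$$
By fullness, each realization of $\phi$ occurs with some $n\in\Delta_c$. Since $\phi_1=\beta_0$ and $\phi_{I_r}\ge\beta_r$,
$$
n_j\le Y_j:=\min\Big\{\frac{\bar d_{1j}}{\beta_0},\ \inf_{r\ge1}\frac{\bar d_{I_rj}}{\beta_r}\Big\}.
$$
Thus $\sum_jY_j\ge1$ for every realization. Independence gives
$$
\mathbb EY_j=\int_0^\infty\Pr(Y_j>x)\,dx\le\int_0^{\bar d_{1j}/\beta_0}\prod_{r\ge1}\alpha_j(\beta_rx)\,dx.\tag{9}
$$

*Step 3: estimating the product.* For any numbers $t_r\in[0,1]$,
$$
\prod_{r\ge1}t_r\le\sum_{r\ge1}\lambda^{r-1}(t_r-\lambda)_+ .\tag{10}
$$
Indeed, the tails $\Pi_r=\prod_{k\ge r}t_k\in[0,1]$ satisfy $\Pi_r\le(t_r-\lambda)_++\lambda\Pi_{r+1}$, and iteration gives (10).

Insert (10) into (9) and integrate term by term:
$$
\mathbb EY_j\le\sum_{r\ge1}\frac{\lambda^{r-1}}{\beta_r}\,G_j\Big(\frac{\beta_r}{\beta_0}\bar d_{1j}\Big)
=\frac{2}{(1-s)(1-s^2)}\sum_{r\ge1}(1-s)s^{r-1}\,G_j\big((1+s)s^{r-1}\bar d_{1j}\big).
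$$
The weights $(1-s)s^{r-1}$ sum to one, and the weighted mean of the numbers $(1+s)s^{r-1}$ is one. By concavity, the last sum is at most $G_j(\bar d_{1j})$.

Summing over $j$ and using $\sum_j\mathbb EY_j\ge1$, we find
$$
\lambda+\sum_jG_j(\bar d_{1j})\ \ge\ s^2+\frac{(1-s)(1-s^2)}{2}
=\frac{11}{27}+\frac{(3s-1)^2(3s+5)}{54}\ \ge\ \frac{11}{27}.
$$

*Step 4: two rules.* Let $p=2$, and let $n$ occur with $\phi=(1/2,1/2)$. Then $n_j/2\le\min(\bar d_{1j},\bar d_{2j})$. Since $\sum_j\bar d_{1j}\ge1$, there is $m\in\Delta_c$ with $n_j/2\le m_j\le\bar d_{1j}$. It satisfies $\sum_j\min(m_j,\bar d_{2j})\ge1/2$. ∎

We now construct memberships that approach this bound. Given a matrix $U$ with positive entries, define the continuous functions
$$
\chi_j(\phi)=\Big(\max_i\frac{\phi_i}{U_{ij}}\Big)^{-1},\qquad n_j(\phi)=\frac{\chi_j(\phi)}{\sum_k\chi_k(\phi)}.\tag{11}
$$
If $\sum_j\chi_j\ge1$ on $\Delta_p$, then $\phi_in_j\le\phi_i\chi_j\le U_{ij}$. In that case (11) is a full design with $\bar d=U$.

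**Lemma 4.** Let $q=p-1$, let $0\le l<q$ be an integer, and put
$$
\pi_k=\binom{q-k}{l-k+1}\Big/\binom ql,\qquad S=\sum_{k=1}^{l+1}\sqrt{\pi_k}.
$$
There is a full design of the form (11), with $c=1+\binom ql$ rules, such that
$$
\kappa\le\frac lq+\frac{1-l/q}{1+S^2}.\tag{12}
$$
For $q=9l$ and $l\to\infty$, these designs satisfy $\kappa\to11/27$.

*Proof.* Index the filter rules by $0$ and by the $l$-element subsets $T$ of $J=\{2,\dots,p\}$. Set $H=(1+S^2)^{-2}$ and $L=S^2H$. Then
$$
\sqrt H+S\sqrt L=1,\qquad H+L=\frac1{1+S^2}.
$$
Let $U_{10}=H$, let $U_{iT}=L/\binom ql$ for $i\in J\setminus T$, and let all other entries of $U$ equal one.

We check that $\sum_j\chi_j\ge1$. If some maximum in (11) is attained at an entry $U_{ij}=1$, then $\chi_j=1/\phi_i\ge1$. Otherwise
$$
\chi_0=\frac H{\phi_1},\qquad\chi_T=\frac{L}{\binom ql\max_{i\in J\setminus T}\phi_i},
$$
with positive denominators. Order the indices in $J$ so that their memberships are $\phi_{(1)}\ge\phi_{(2)}\ge\cdots$. The fraction of sets $T$ that contain the first $k-1$ indices but not the $k$th is $\pi_k$. Since $\phi_1+\sum_{k\le l+1}\phi_{(k)}\le1$, the Cauchy–Schwarz inequality gives
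$$
\sum_j\chi_j=\frac H{\phi_1}+L\sum_{k=1}^{l+1}\frac{\pi_k}{\phi_{(k)}}\ge(\sqrt H+S\sqrt L)^2=1.
$$

Next let $m$ be feasible for $\kappa_1$, so that $m_0\le H$, and put $\lambda=l/q$. Averaging over $i\in J$,
$$
\frac1q\sum_{i\in J}\sum_j\min(m_j,U_{ij})\le m_0+\lambda\sum_Tm_T+(1-\lambda)L\le\lambda+(1-\lambda)(H+L).
$$
This proves (12).

For $q=9l$ and fixed $k$, we have $\pi_k\to\frac89\,9^{1-k}$. Fatou's lemma gives $\liminf S\ge\sqrt2$. Hence
$$
\limsup\kappa\le\frac19+\frac89\cdot\frac13=\frac{11}{27},
$$
and Lemma 3 gives the reverse inequality. ∎

To turn these designs into filtering problems, consider the first-order plant and filter
$$
\dot x=-x+b(\phi)w,\quad y=D(\phi)w,\quad z=x;\qquad
\dot x_f=-x_f+B_f(n)y,\quad z_f=x_f.\tag{13}
$$
Here $w$ is scalar and $y$ may be a vector. Suppose instead that a stable LTI filter of any order, with static gain $K$, is used with this plant. Freezing $\phi$ and evaluating at frequency zero shows that its attenuation level is at least
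$$
|b(\phi)-KD(\phi)|.\tag{14}
$$

**Lemma 5.** For (13) and a full design, put $\sigma_{ij}=b_i-B_{fj}D_i$. If $|\sum d_{ij}\sigma_{ij}|\le\gamma_0$ on $\mathcal D$ in every scenario, then (5) is feasible for every $\gamma>\gamma_0$.

*Proof.* Here $e=x-x_f$. Take $\zeta^TM\zeta=e^2+\varepsilon x^2$, $N=0$ and $O=\varepsilon^2I$, and put $Z_\pm=(e\pm\gamma w)^2/(2\gamma)$. The form (3) of $\Omega_{ij}$ equals
$$
(\sigma_{ij}-\gamma_0)Z_++(-\sigma_{ij}-\gamma_0)Z_-+W_{ij},
$$
where
$$
\begin{aligned}
W_{ij}={}&-(1-\gamma_0/\gamma)(e^2+\gamma^2w^2)-(v-e)^2+2\varepsilon x(-x+b_iw)\\
&+\varepsilon^2\big(2\sqrt h\,u^Tf-|u|^2-h^{-1}|\zeta-\zeta_\tau|^2\big).
\end{aligned}
$$
We have
$$
2x(-x+b_iw)\le-x^2+b_i^2w^2,\qquad2\sqrt h\,u^Tf\le\tfrac12|u|^2+2h|f|^2.
$$
Also, $|f|^2$ is at most a constant times $e^2+x^2+w^2$. So the finitely many forms $W_{ij}$, over all scenarios, are negative definite for small $\varepsilon>0$.

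Apply Lemma 1(ii) to $\pm\sigma_{ij}-\gamma_0$ to obtain numbers $r^\pm_{ij}\ge0$. Then (5) holds with $Q_{ij}=0$ and with $R_{ij}$ the matrix of $r^+_{ij}Z_++r^-_{ij}Z_-$. ∎

We can now solve the scheduling gain issue for a given design.

**Theorem 1.** Fix a full design, and let $\kappa$ be given by (6).

(i) Suppose that a nominal or uncertain plant with a common sensor satisfies (5) at level $\gamma$. For every $a\in\Delta_p$ and $\theta\in[0,\kappa]$, there is $m\in\Delta_c$ such that
$$
\Omega\big(P((1-\theta)a+\theta\delta_i),F(m)\big)<0\quad\text{for all }i,
$$
with the same $M,N,O,\gamma$. In particular, the LTI filter $F(m)$ attains $\gamma$ on the $(a,\theta)$-contraction.

(ii) Let $\kappa<\theta\le1$. There are an uncertain plant with a common sensor, a level $\gamma$ and an index $k$ such that (5) is feasible at level $\gamma$, while no LTI filter of any order attains $\gamma$ on the $(\delta_k,\theta)$-contraction.

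*Proof.* (i) Take $m$ from Lemma 2. Apply Lemma 1(i) and (4) to the matrices in $\mathcal D$ that realize (7). The resulting inequalities extend to the whole contracted polytope because $\Omega$ is affine in $P$.

(ii) Choose $k$ with $\kappa_k<\theta$, and put $\phi^i=(1-\theta)\delta_k+\theta\delta_i$. The polytope $\mathcal S$ has a description by finitely many inequalities,
$$
\mathcal S=\Big\{(\phi,m):\ \sum_i\phi_i=1,\quad\mu^\ell\cdot\phi+\nu^\ell\cdot m\le0\ \text{ for all }\ell\Big\},
$$
where constant terms have been absorbed into $\mu^\ell$. Rescale so that $|\mu_i^\ell+\nu_j^\ell|\le1$ for all $i,j,\ell$.

In (13), use one scenario for each $\ell$, with
$$
b_i^\ell=1+\mu^\ell_i,\qquad D^\ell=-\nu^\ell\in\mathbb R^c,\qquad B_{fj}=\delta_j^T.
$$
Then $\sigma_{ij}^\ell=1+\mu_i^\ell+\nu_j^\ell$, so $\sum d_{ij}\sigma^\ell_{ij}\in[0,1]$ on $\mathcal D$. By Lemma 5, (5) is feasible for every $\gamma>1$.

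By Lemma 2, the function
$$
m\mapsto\max_{i,\ell}\,(\mu^\ell\cdot\phi^i+\nu^\ell\cdot m)
$$
is positive on $\mathbb R^c$. It is a maximum of finitely many affine functions, so it attains its infimum $\eta$, and $\eta>0$. By (14) with $K=m^T$, every stable LTI filter has level at least $1+\eta$ on the contraction. Take $\gamma=1+\eta/2$. ∎

Optimizing over the designs gives the main result.

**Theorem 2.** Let a nominal or uncertain plant with a common sensor satisfy (5) at level $\gamma$ for some full design, with any number of filter rules. Then, for every $a\in\Delta_p$, a constant blend of the filter rules attains $\gamma$ on the $(a,11/27)$-contraction.

Over uncertain plants with arbitrary $p$, the constant $11/27$ cannot be increased, even if the filter memberships must be continuous and LTI filters of any order are allowed. For $p=2$ the best constant is $1/2$, for nominal as well as uncertain plants.

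*Proof.* The positive statements follow from Theorem 1(i) and Lemma 3. If $11/27<\theta\le1$, Lemma 4 provides a continuous design with $\kappa<\theta$, and Theorem 1(ii) applies. Example 1 below gives a nominal two-rule plant for which every $\theta>1/2$ fails. ∎

When the memberships enter the error affinely, the comparison can be made on the original plant.

**Corollary 1.** Under the hypotheses of Theorem 2, suppose that only $B_i$, or only $(E_i,E_{\tau i})$, depends on $i$. Then an LTI filter attains $43\gamma/11$ on the uncontracted plant. If $p=2$, an LTI filter attains $2\gamma$.

*Proof.* Fix the filter $F(m)$ of Theorem 2, a scenario, a delay and $w$. The error $e[\phi]$ is an affine function of the signal $\phi(\cdot)$, and stability does not depend on that signal. With $\theta=11/27$,
$$
e[\phi]=\theta^{-1}e[(1-\theta)a+\theta\phi]-(\theta^{-1}-1)\,e[a].
$$
Both signals on the right stay in the contracted simplex. Hence
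$$
\|e[\phi]\|_2\le(2/\theta-1)\gamma\|w\|_2=\tfrac{43}{11}\gamma\|w\|_2.
$$

For $p=2$, take $a=(1/2,1/2)$ and $\theta=1/2$. Since $2a-\phi\in\Delta_2$, the same argument applies to
$$
e[\phi]=\tfrac32\,e[(a+\phi)/2]-\tfrac12\,e[(3a-\phi)/2].\qquad∎
$$

The most familiar choice of memberships does much worse than the optimal one when there are many rules.

**Theorem 3.** For the full matched design $n=\phi$ with the least valid upper bounds, $\kappa=\min(1,p/4)$. If $p\ge4$ and (5) holds at level $\gamma$, then the LTI filter $\frac1p\sum_jF_j$ attains $\gamma$ on the uncontracted plant, even if the sensor depends on the rule.

*Proof.* The bounds are $\bar d_{ii}=1$ and $\bar d_{ij}=1/4$ for $i\ne j$. Each term of the sum in (6) is then at most $1/4$, so $\kappa\le\min(1,p/4)$. For $p\le4$, equality is attained by $m_k=(5-p)/4$ and $m_j=1/4$ for $j\ne k$. For $p\ge4$, it is attained by the uniform vector $m$.

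In the latter case $\delta_im^T\in\mathcal D$ for every $i$. Lemma 1(i) gives $\Omega(P_i,F(m))=\sum_jm_j\Omega_{ij}<0$, without using (4). ∎

**Remark 2.** These results limit the test (5), not the true performance of fuzzy filters. In particular, (5) treats $d_{ij}$ and $d_{ji}$ as unrelated. Matched conditions that use $d_{ij}=d_{ji}$, and conditions with separate bounds on subdomains, are not covered.

**Remark 3.** Suppose that every point of some face of $\Delta_p$ with at least two vertices occurs. Then all lower bounds vanish, and the positive statements of Theorems 1 and 2 apply on that face, by setting the other rows of $d$ to zero. For a triangular partition of one premise variable, the factor $1/2$ therefore holds between each pair of adjacent rules.

**Remark 4.** Some assumption on the range is needed for (7). Let $p=2$, $n=\phi$ and $|\phi_1-1/2|\le\eta$. The exact bounds confine $d_{12}$ and $d_{21}$ to $[1/4-\eta^2,1/4]$, so $|\phi_1-m_1|\le\eta^2$ on $\mathcal S$. A single $m$ is then compatible with at most a fraction $\eta$ of the range. The examples of Ma et al. (2022) have restricted ranges and rule-dependent sensors, so Theorem 2 does not apply to them.

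## 4. Numerical Examples

All values in this section come from closed formulas. Table 1 shows how the designs of Lemma 4 approach $11/27=0.4074\ldots$. A smaller $\kappa$ means a larger possible gain over LTI filtering.

**Table 1.** Contraction factors, rounded upward

| $p$ | $l$ | $c$ | Bound (12) | Matched design |
|---|---|---|---|---|
| 2 | 0 | 2 | 0.5000 | 0.5 |
| 6 | 1 | 6 | 0.4858 | 1 |
| 11 | 1 | 11 | 0.4462 | 1 |
| 19 | 2 | 154 | 0.4270 | 1 |

### 4.1 Example 1

Take the nominal plant (13) with $p=2$, $b_1=-1$, $b_2=1$ and $y=w$. With $n=\phi$ and $B_{fj}=b_j$, the estimation error is identically zero.

Here $\sum d_{ij}\sigma_{ij}=2(d_{21}-d_{12})\in[-1/2,1/2]$ on $\mathcal D$. By Lemma 5, (5) is feasible for every $\gamma>1/2$. On any $(a,\theta)$-contraction, $b$ fills an interval of length $2\theta$, so by (14) every LTI filter has level at least $\theta$. Hence the constant $1/2$ in Theorem 2 is sharp.

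On the uncontracted plant, every LTI filter has level at least one. By Corollary 1, no full design makes (5) feasible below $1/2$, although the true optimal level is zero. The factor $2$ in Corollary 1 is therefore sharp as well.

### 4.2 Example 2

Let $p=5$, $x,w\in\mathbb R^5$ and
$$
\dot x=-x+B(\phi)w,\qquad y=w,\qquad z=x,\qquad B_i=2\delta_i\delta_i^T-I.
$$
Each diagonal entry of $B(\phi)$ fills $[-1,1]$, so every LTI filter has level at least one. By Theorem 3, matched memberships cannot make (5) feasible below one.

Now use (11) with $U_{jj}=1$ and $U_{ij}=1/9$ for $i\ne j$. Let $\phi_{(1)}\ge\phi_{(2)}$ be the two largest memberships. Either some $\chi_j\ge1$, or
$$
\sum_j\chi_j=\frac19\Big(\frac4{\phi_{(1)}}+\frac1{\phi_{(2)}}\Big)\ge1.
$$
So $\bar d=U$ is valid.

Take $A_{fj}=-I$, $B_{fj}=B_j$ and $C_{fj}=I$. The system splits into five copies of (13). In channel $k$,
$$
\Big|\sum d_{ij}\sigma_{ij}\Big|=2\Big|\sum_{j\ne k}d_{kj}-\sum_{i\ne k}d_{ik}\Big|\le\frac89.
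$$
Applying Lemma 5 to each channel makes (5) feasible for every $\gamma>8/9$. Thus a deliberate mismatch improves the certified level, even though the plant memberships are known exactly.

### 4.3 Example 3

This example shows that no positive constant is possible in Theorem 2 without a common sensor. Let $p=c=2$ and $0<\eta<1/2$. Put $n_2=(\eta-\phi_2)/\phi_1$ for $\phi_2<\eta$, put $n_2=0$ otherwise, and let $n_1=1-n_2$. Valid bounds are
$$
\bar d_{11}=1-\eta,\qquad\bar d_{12}=\eta,\qquad\bar d_{21}=1,\qquad\bar d_{22}=\frac{\eta^2}{4(1-\eta)}.
$$
In (13), take
$$
b_1=B_{f2}=\frac1{1-\eta},\qquad b_2=B_{f1}=0,\qquad D_1=1,\qquad D_2=\frac{4(1-\eta)^2}{\eta^2}.
$$
Then $\sum d_{ij}\sigma_{ij}=d_{11}/\bar d_{11}-d_{22}/\bar d_{22}\in[-1,1]$. By Lemma 5, (5) is feasible for every $\gamma>1$.

At the two vertices of the $(\delta_1,\eta)$-contraction, (14) equals
$$
\Big|\frac1{1-\eta}-K\Big|\qquad\text{and}\qquad\Big|1-K\,\frac{(1-\eta)(4-3\eta)}{\eta}\Big|.
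$$
If the first is at most one, then $K\ge\eta/(1-\eta)$, and the second is at least $3-3\eta>1$. Their maximum thus has a minimum over $K$ that exceeds one. So some certified level is attained by no LTI filter on this contraction, however small $\eta$ is.

## 5. Conclusions

For T-S time-delay plants with a common sensor and full-range memberships, the conservatism of global product bounds cannot be removed by shaping the filter memberships or adding rules. Any level that these bounds certify is attained by one linear filter on the plant contracted by $11/27$ about any prescribed operating point. The constant is optimal over uncertain plants, and for two plant rules the optimal constant is $1/2$.

If only nominal plants are admitted, or if the operating point may be chosen, the best constant valid for all $p$ lies between $11/27$ and $1/2$. Its exact value in these two cases is not determined here.
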